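# Metastable states of the coarse-grained modularity landscape: Exact detectability limit of a multilevel greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the algorithmic detectability limit of a greedy modularity algorithm with cluster updates on the symmetric two-group stochastic block model with fixed average degree $c>1$. The algorithm cuts a breadth-first tree of the largest component into blocks, swaps blocks until it reaches a metastable state, and then halves the blocks, stopping at a large constant block size. If $\epsilon$ is the ratio of the two connection probabilities, it detects the groups for $0<\epsilon<\epsilon^*=(c^{1/4}-1)/(c^{1/4}+1)$ and fails for $\epsilon>\epsilon^*$. Greedy ascent therefore has a detectable phase at every $c>1$. The same limit bounds every method that probes the graph only for edges to contract and then works on a sufficiently coarse quotient graph, unless its probes have already found the groups.

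*Introduction*— Greedy maximization of modularity [1,2] is a standard way to detect communities, but little has been proved about it on graphs of bounded average degree. Kawamoto and Kabashima [3] asked for its algorithmic detectability limit in the stochastic block model. From an approximate count of the states that are stable under single spin flips, they obtained a phase boundary with no detectable region for $c\lesssim7$. They doubted that cluster updates would help much, and suggested on numerical evidence that their boundary limits greedy algorithms more generally.

The rigorous guarantees for greedy ascent that we know of [4,5] require degrees that grow with the graph. For three or more groups, barriers to local updates were established in [6]. Coarsened block models were studied in [7], where the coarsening is given in advance and the goal is exact recovery.

Here we show that cluster updates produce a detectable phase for every $c>1$, and we locate its boundary exactly. The boundary lies strictly inside the information-theoretically detectable region [8–10]. We also show that a broad class of coarse-graining methods cannot pass it. We do not analyze single spin flips from a random start, or the Louvain algorithm itself.

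The algorithm combines swaps [11] with the multilevel scheme of graph partitioning [12]. That breadth-first neighborhoods retain a bias toward one group, which the edges between them can reveal, is an idea from [10,13].

*Stochastic block model*— Each of $N$ vertices has an independent uniform label $t_i=\pm1$. Vertices $i$ and $j$ are joined independently with probability
$$\frac cN(1+\theta t_it_j),\qquad \theta=\frac{1-\epsilon}{1+\epsilon},$$
where $c>1$ and $0<\epsilon<1$ are fixed. The *overlap* of $s\in\{\pm1\}^N$ is $\frac12+\frac{|s\cdot t|}{2N}$. An overlap bounded away from $1/2$ is achievable exactly when $c\theta^2>1$ [9,10]. We write "whp" for "with probability tending to one as $N\to\infty$."

*Modularity maximization by block swaps*— Let $\mathcal C$ be the largest component, $n$ its size, $A$ its adjacency matrix, and $d$ its degree vector. For $s\in\{\pm1\}^{\mathcal C}$ the objective is
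$$Q(s)=s^\top As-\alpha(d\cdot s)^2 .$$
The resolution parameter is either the standard value $\alpha=1/\sum_i d_i$, or $\bar\alpha/N$ for any fixed $\bar\alpha\ge0$.

Choose a uniform root in $\mathcal C$, and let the *layer* $L_\ell$ consist of the vertices at distance $\ell$ from it. Every other vertex chooses a uniformly random edge to the preceding layer. List the resulting tree in preorder, with siblings sorted by vertex index, so that every subtree is an interval.

For $k=2,4,8,\dots$, cut the list after positions $\lfloor jn/k\rfloor$ into $k$ *blocks*. A *$k$-state* assigns $+1$ to half of the blocks and $-1$ to the others, and is also a $2k$-state. A *swap* exchanges the signs of two opposite blocks. A $k$-state is *metastable* if no swap increases $Q$.

The algorithm starts from the $2$-state $(+,-)$. It makes improving swaps, in any order, until the state is metastable, and then doubles $k$. It stops after the last level with $k\le\delta N$, and assigns $+1$ outside $\mathcal C$. Since $Q$ is determined by the cut size and $d\cdot s$, there are $O(N^2)$ swaps whp.

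*Metastable states of the coarse-grained landscape*— The limit comes from a competition between two exponents. Put $\gamma^*=\log(1/\theta)/\log c$. Heuristically, a subtree with $N/k$ vertices has label bias $(k/N)^{\gamma^*}$, so the planted structure contributes $N(k/N)^{2\gamma^*}$ to $Q$. Optimizing over $2^k$ states gains about $N(k/N)^{1/2}$ from noise. The planted term wins when $\gamma^*<1/4$, that is, when $c\theta^4>1$.

To make this precise, let $\Delta$ be the Laplacian of the tree and $A'$ the adjacency matrix of the other edges of $\mathcal C$. Define
$$B(x,y)=x^\top A'y-x^\top\Delta y-\alpha(d\cdot x)(d\cdot y),$$
so that $Q(s)=B(s,s)+2(n-1)$. A *level-$k$ vector* is an element of $[-1,1]^{\mathcal C}$ that is constant on blocks. It is *balanced* if its block values sum to zero. Inner products with such vectors are taken over $\mathcal C$. Let
$$M_k=\max_{k\text{-states }s}t\cdot s,\qquad \Lambda=\log(eN/k),\qquad E_k=\sqrt{Nk\Lambda}.$$

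**Proposition 1.** *Let $c\theta^4>1$, $\gamma\in(\gamma^*,1/4)$, and $\kappa=(1-4\gamma)/20$. There are $C,\delta_0>0$ such that whp the following hold at all levels $N^{2\kappa}\le k\le\delta_0N$.*

*(a) For some $J_k\in[1/C,C]$, uniformly over balanced level-$k$ vectors $x,y$,*
$$B(x,y)=(J_k+o(1))\frac{(t\cdot x)(t\cdot y)}N+O(E_k).\tag{1}$$

*(b) $M_k\ge N(k/N)^\gamma$.*

The proof is in Sec. II of the Supplemental Material.

*Detectable region of the greedy algorithm*— Proposition 1 separates the metastable states into two classes, with a gap in modularity between them.

**Theorem 1.** *Let $c\theta^4>1$ and $\gamma\in(\gamma^*,1/4)$. For every sufficiently small fixed $\delta>0$, whp every run of the algorithm ends with overlap at least $\frac12+\frac16\delta^\gamma$.*

*Proof.* By (b), $M_k^2/(NE_k)\ge(N/k)^{1/2-2\gamma}/\sqrt\Lambda$. This exceeds any given constant if $\delta_0$ is small.

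Let $s$ be a metastable $k$-state, with its sign chosen so that $m=t\cdot s\ge0$, and let $s^*$ attain $M_k$. Write $s^*-s=\sum_jz_j$, where the $z_j$ are the increments of at most $k/2$ disjoint swaps. Metastability gives $2B(s,z_j)+B(z_j,z_j)\le0$.

For $z=\sum_j\pm z_j$ with independent uniform signs, Eq. (1) gives $\sum_jB(z_j,z_j)=\mathbb E B(z,z)\ge-CE_k$. Hence $B(s,s^*-s)\le CE_k$, and Eq. (1) yields
$$m(M_k-m)\le CNE_k .$$
Call $s$ *good* if $m\ge M_k/2$, and *bad* otherwise. A bad state has $m\le CNE_k/M_k$. Therefore
$$\begin{aligned}
\text{bad:}\quad&B(s,s)\le CE_k,\\
\text{good:}\quad&B(s,s)\ge \frac{M_k^2}{CN},\qquad m\ge M_k-\frac{CNE_k}{M_k}.
\end{aligned}\tag{2}$$

At the first level with $k\ge N^{2\kappa}$ there are no bad metastable states. Indeed, for a bad state some $z_j$ has $t\cdot z_j\ge M_k/k$, so
$$B(s+z_j,s+z_j)\ge \frac{M_k^2}{Ck^2N}-CE_k .$$
At this level $M_k^2/(k^2NE_k)\ge N^{5\kappa}/(C\sqrt\Lambda)\to\infty$, so the swap increases $Q$, a contradiction.

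A good state at level $k$ has larger $Q$ than every bad state at level $2k$, because $E_{2k}\le2E_k$. The algorithm never decreases $Q$, so each later level also ends in a good state.

At the last level $k>\delta N/2$, and hence $m\ge\frac12N(\delta/2)^\gamma$. The labels outside $\mathcal C$ sum to $o(N)$ by Lemma 1 of the Supplemental Material. ∎

*Detectability limit of coarse-graining*— For the converse we allow a much larger class of methods. Give each edge an independent uniform *mark* in $[0,1]$, to be used for random choices.

An *exploration* builds a forest $F$ by finitely many adaptive, possibly randomized, probes. A probe selects a set of vertex pairs, each joining two different components of the current forest. It scans their mark intervals upward at unit speed, from wherever they were last left. It stops when an edge appears or an interval is exhausted. An edge that appears is added to $F$.

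Thus a probe can test one pair, or draw a random edge between two sets, and every edge that it finds is contracted. Random matchings and breadth-first trees are built in this way. The *record* consists of the random seed, the probes, and their outcomes.

Let $w_{ij}\in[0,1]$ be the length left unscanned for the pair $ij$. The exploration is *neutral* if
$$\sum_{i<j}(1-w_{ij})t_it_j=o(N^2)\quad\text{in probability}.\tag{3}$$
An exploration that violates Eq. (3) has already found the groups. Along a subsequence, with probability bounded below, a random row of $(1-w_{ij})$ then has inner product of order $N$ with $t$.

**Theorem 2.** *Let $c\theta^4<1$. There is $\delta_0>0$ with the following property. Run any neutral exploration, and use its record to partition the vertices into at most $\delta_0N$ parts. Every estimator computed from the record and from the numbers of edges between and within the parts has overlap tending to $1/2$ in probability.*

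The estimator may use unlimited computation. The proof is in Sec. III of the Supplemental Material, where we also check that the breadth-first tree is neutral. The block edge counts at the last level determine $Q$ on every state available to our algorithm. We obtain the following.

**Corollary.** *Suppose that improving swaps are selected using only the tree, the block edge counts, and independent randomness. Put*
$$\epsilon^*=\frac{c^{1/4}-1}{c^{1/4}+1}.$$
*Fix $\epsilon\ne\epsilon^*$, and then a sufficiently small $\delta>0$. If $\epsilon<\epsilon^*$, the overlap of the algorithm is whp bounded away from $1/2$. If $\epsilon>\epsilon^*$, it tends to $1/2$ in probability.*

When the modular structure is strong, the ascent can also be continued down to single spins.

**Theorem 3.** *Let $\alpha$ be standard. For every $c>1$ and $\eta>0$ there are $\delta,\epsilon_0>0$ such that, for each $0<\epsilon<\epsilon_0$, the following holds whp. Every $s\in\{\pm1\}^{\mathcal C}$ whose modularity is at least that of the algorithm's output agrees with $t$ or $-t$ on all but $\eta N$ vertices of $\mathcal C$.*

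*Discussion*— Sparsity alone does not defeat greedy modularity maximization. At $c=5$, where the estimate of [3] leaves no detectable region, block swaps succeed up to $\epsilon^*\approx0.20$, while the information-theoretic limit is about $0.38$. That estimate therefore does not extend to all cluster updates. In our analysis the number of metastable states plays no role. What matters is that the bad ones lie below the modularity already attained at the preceding level.

The shape of the clusters also matters. The proof of Theorem 2 uses $c\theta^4<1$ only through the growth rate of balls in $F$. If $F$ is a union of paths, for example, its conclusion holds for every $\theta<1$.

We leave open the point $c\theta^4=1$, and the effect of unlimited single-spin refinement outside the range of Theorem 3.

---

# Supplemental Material

## I. Conventions

We work with the multigraph in which the edges of the pair $ij$, indexed by their marks, form a Poisson process on $[0,1]$ of rate $\frac cN(1+\theta t_it_j)$. On simple graphs with at most $cN$ edges, the original law has density at most $e^{2c^2}$ with respect to this one. Statements that hold whp therefore transfer to the original model.

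Whp $n=(1-u_*+o(1))N$ and all other components have size $o(N)$ [14]. Here $u_*<1$ solves $u_*=e^{-c(1-u_*)}$, and $cu_*<1$. We may thus draw the root uniformly from all vertices and restrict to the event that it lies in $\mathcal C$. The parent edge of a vertex $v$ is its edge of least mark to the preceding layer, and $p(v)$ denotes its parent.

A Poisson tail bound and a union bound show that whp, for all $k$,
$$\text{any }k\text{ vertices have total degree at most }Ck\log(eN/k).\tag{S1}$$
Constants $C$ may change from line to line.

## II. Derivation of the coarse-grained landscape

Choose $c_-\in(1,c)$ and $\theta_-<\theta$ such that $\gamma_-=\log(1/\theta_-)/\log c_-<\gamma$. In particular, $c_-\theta_-^4>1$.

In this section $C$, $\delta_0$, and the constants in $O(\cdot)$ depend only on $c,c_-,\theta_-,\gamma,\bar\alpha$. The terms $o(1)$ and $O_\theta(\cdot)$ may also depend on $\theta$. All estimates are uniform over levels, layers, and vectors.

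### A. Layers

Let $n_\ell=|L_\ell|$, and let $b_\ell$ be the average label on $L_\ell$. Call a layer *large* if $n_\ell\ge N^\kappa$. The next lemma holds for all $\theta\in(0,1)$, $c_-\in(1,c)$, and $\kappa\in(0,1/2)$.

**Lemma 1.** *Whp there is a layer $h$ with $n_h\ge N/C$ such that:*

*(i) $b_\ell=o(1)$ on large layers.*

*(ii) $n_{\ell+1}\le C\max(n_\ell,N^\kappa)$ for all $\ell$. For large layers, $n_{\ell+1}\ge n_\ell/C$, and $n_{\ell+1}\ge c_-n_\ell$ if $\ell<h$. For large layers $h\le\ell\le\ell'$, we have $n_{\ell'}\le Ce^{-(\ell'-\ell)/C}n_\ell$.*

*(iii) For $N^\kappa\le y\le N/C$, the layers with $n_\ell\ge y$ form an interval containing $h$, and the other layers hold at most $Cy$ vertices in total.*

*Proof.* Let $U_\ell^\pm$ count the vertices of label $\pm$ outside $L_0\cup\dots\cup L_\ell$. The isolated vertices ensure that $U_\ell^\pm\ge N/C$ whp. Given the labels and these layers, the label counts in $L_{\ell+1}$ are
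$$n_{\ell+1}^\pm\sim{\rm Bin}\big(U_\ell^\pm,\,1-e^{-(cn_\ell/N)(1\pm\theta b_\ell)}\big).$$
By Chernoff bounds, whp both are $1+o(1)$ times their means whenever $n_\ell\ge\log^2N$, and $n_{\ell+1}\le C\log^2N$ otherwise.

Also whp, for every $r\in[\log^2N,\log^3N]$, the first $r$ vertices processed in breadth-first order discover at least $c_-r$ vertices. Hence the first layer $\ell_0$ of size at least $\log^2N$ is completed with $O(\log^2N)$ vertices discovered. Let $\ell_1$ be the first later layer smaller than $\log^2N$.

Put $f_\ell=|\operatorname{artanh}b_\ell|$ and $\Sigma_\ell=\sum_{\ell_0<i\le\ell}n_if_i/N$. Since $(1-e^{-x})/x$ decreases, for $\ell_0\le\ell<\ell_1$ we have
$$f_{\ell+1}\le\operatorname{artanh}(\theta|b_\ell|)+\tfrac12|\log(U_\ell^+/U_\ell^-)|+o(1)\le\theta f_\ell+C\Sigma_\ell+o(1).$$
The first inequality also gives $f_{\ell_0+1}=O_\theta(1)$. Iterating,
$$f_{\ell+1}\le O_\theta(\theta^{\ell-\ell_0}+\Sigma_\ell)+o(1).$$
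Layers grow by at most a constant factor, so $\sum_{\ell>\ell_0}\theta^{\ell-\ell_0}n_\ell/N=o(1)$. As $\sum n_\ell/N\le1$, the discrete Gronwall inequality gives $\Sigma_\ell=o(1)$. Thus $f_\ell=o(1)$ once $\ell-\ell_0\ge\log\log N$, which covers all large layers before $\ell_1$.

With $u_\ell=(U_\ell^++U_\ell^-)/N$, it follows that for $\ell_0\le\ell<\ell_1$,
$$n_{\ell+1}=(1+o(1))Nu_\ell(1-e^{-cn_\ell/N}).$$
Let $h$ be the first layer with $u_h\le1-\rho$, for a small constant $\rho$. From $\ell_0$ to $h$ the growth factor is at least $c_-$, so $n_h\ge N/C$.

Summing $\log(u_{\ell+1}/u_\ell)=-(1+o(1))cn_\ell/N$ gives $u_{\ell+1}=e^{-c(1-u_\ell)}+o(1)$. The iterates of this monotone map from $1-\rho$ converge to $u_*$. Hence $cu_\ell\le1-1/C$ for $\ell\ge h+C$, and the layers then decay geometrically until $\ell_1$. After $\ell_1$ the exploration is subcritical, and by Markov's inequality it finds at most $\log^3N$ further vertices whp. These facts give (i)–(iii). ∎

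### B. Inheritance along the tree

Condition on the labels and layers. The edges from $v\in L_{\ell+1}$ to $L_\ell$ form a Poisson process conditioned to be nonempty, independently for different $v$. This has three consequences.

- The parent of $v$ is $u\in L_\ell$ with probability proportional to $1+\theta t_ut_v$.
- The mark of the parent edge, written $1-w_v$, is independent of the parent. It is exponential with rate $(cn_\ell/N)(1+\theta t_vb_\ell)$, conditioned to be at most one. The means $\bar w_\ell^\pm$ of $w_v$ in the two label classes of a layer therefore differ by $o(1)$.
- Given the parents and their marks, the entries $A'_{uv}$, $u<v$, are independent Poisson variables with means $\bar A_{uv}=\frac cN(1+\theta t_ut_v)w_{uv}$. Here $w_{uv}=1$ within a layer, $w_{uv}=w_{vu}=w_v$ if $v$ lies one layer below $u$, and $w_{uv}=0$ otherwise.

Let $S_\ell(x)$, $S'_\ell(x)$, $P_\ell(x)$, and $P'_\ell(x)$ be the sums over $L_\ell$ of $x_v$, $w_vx_v$, $t_vx_v$, and $w_vt_vx_v$, respectively. For every $\theta\in(0,1)$, Lemma 1 and Hoeffding's inequality give whp
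$$\sum_\ell\big(|P_\ell(\mathbf 1)|+|P'_\ell(\mathbf 1)|\big)=o(N).\tag{S2}$$

On a large layer, let $a_\ell(x)\pm D_\ell(x)$ be the average of $x$ over the vertices of label $\pm$. For $x$ fixed on $L_\ell$ and a child $v$ of label $\tau$,
$$\mathbb E\,x_{p(v)}=a_\ell+\frac{b_\ell+\theta\tau}{1+\theta\tau b_\ell}D_\ell=a_\ell+(\beta_\ell+\tau\theta_\ell)D_\ell .$$
The last equality defines $\beta_\ell=o(1)$ and $\theta_\ell=\theta+o(1)$.

**Lemma 2.** *Whp, for all levels $k\ge N^{2\kappa}$, all level-$k$ vectors, and all consecutive large layers,*
$$|a_{\ell+1}-a_\ell-\beta_\ell D_\ell|+|D_{\ell+1}-\theta_\ell D_\ell|\le e_\ell:=C\sqrt{k\Lambda/n_\ell}.\tag{S3}$$
*In each label class of a large layer, $\sum_v(w_v-\bar w^\pm_\ell)x_v=O(\sqrt{n_\ell k\Lambda})$. For $k\le\delta_0N$, at most $CE_k$ tree edges join different blocks.*

*Proof.* If a tree edge from $u$ to a child joins different blocks, the subtree of $u$ contains a block boundary. Subtrees rooted in one layer are disjoint, so each layer has fewer than $k$ such vertices $u$. By Eq. (S1), each layer contributes at most $Ck\Lambda$ such edges.

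There are $O(\Lambda)$ layers of size at least $\sqrt{Nk}$, and the others hold $O(\sqrt{Nk})$ vertices. Since $k\Lambda^2\le CE_k$, the last assertion follows.

For Eq. (S3), convexity lets us assume that $x$ takes the values $\pm1$. Its restriction to $L_\ell$ changes sign fewer than $k$ times in preorder. The order on $L_\ell$ is determined before $L_{\ell+1}$ chooses its parents, and there are at most $2e^{k\Lambda}$ such restrictions.

By Hoeffding's inequality, the sums of $x_{p(v)}$ over each label class of $L_{\ell+1}$ are within $C\sqrt{n_{\ell+1}k\Lambda}$ of their means for all these restrictions, except with probability $e^{-k}$. Replacing $x_{p(v)}$ by $x_v$ changes the sums by at most $Ck\Lambda$. This proves Eq. (S3) when $n_\ell\ge k\Lambda$, and otherwise it is trivial.

The marks are independent of the order, so the same union bound proves the second assertion. The failure probabilities sum to $o(1)$. ∎

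### C. Proof of Proposition 1(a)

Let $\mathcal W$ be the interval of layers with $n_\ell\ge\sqrt{Nk}$. The other layers hold $O(E_k)$ vertices. On $\mathcal W$ define $\psi_h=1$, $\psi_{\ell+1}=\theta_\ell\psi_\ell$, and $\mu_\ell=n_\ell\psi_\ell$. Set $\mu_\ell=0$ elsewhere.

Since $c_-\theta_->1$, Lemma 1 gives $\mu_\ell\le Ce^{-|\ell-i|/C}\mu_i$ whenever $i$ lies between $\ell$ and $h$. The same bound holds for $n_\ell$.

Let $x$ be a balanced level-$k$ vector and put $D=D_h(x)$. Write $R(x)$ for any quantity bounded in absolute value by $o(N)|D|+CE_k$.

By Eq. (S3), consecutive values of $D_\ell/\psi_\ell$ differ by at most $Ce_\ell/\psi_\ell$. Summing away from $h$ and exchanging the order of summation gives
$$\sum_{\mathcal W}n_\ell|D_\ell-\psi_\ell D|\le C\sum_{\mathcal W}n_ie_i\le CE_k .$$
In the same way,
$$\sum_{\mathcal W}n_\ell|a_\ell-a_h|\le C\sum_{\mathcal W}n_i\big(|\beta_iD_i|+e_i\big)=R(x).$$

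We have $S_\ell=n_\ell(a_\ell+b_\ell D_\ell)$ and $P_\ell=n_\ell(D_\ell+b_\ell a_\ell)$. Block sizes differ by at most one, so $|\sum_vx_v|\le k$, and hence $Na_h=R(x)$. Together with the estimate on marks in Lemma 2, this gives
$$\sum_\ell\big(|S_\ell|+|S'_\ell|+|P_\ell-\mu_\ell D|+|P'_\ell-\bar w^+_\ell\mu_\ell D|\big)=R(x).\tag{S4}$$
In particular,
$$t\cdot x=D\sum_\ell\mu_\ell+R(x),\qquad N/C\le\sum_\ell\mu_\ell\le CN.\tag{S5}$$

Up to an $O(1)$ diagonal term, $x^\top\bar Ay$ equals
$$\frac cN\sum_\ell\big[S_\ell(x)S_\ell(y)+S_\ell(x)S'_{\ell+1}(y)+S'_{\ell+1}(x)S_\ell(y)\big]$$
plus $\theta$ times the same expression in $P,P'$. For balanced $x,y$, Eq. (S4) therefore gives
$$x^\top\bar Ay=(J+o(1))ND_h(x)D_h(y)+O(E_k),$$
where
$$J=\frac{c\theta}{N^2}\sum_\ell\big(\mu_\ell^2+2\bar w^+_{\ell+1}\mu_\ell\mu_{\ell+1}\big)\in[1/C,C].$$
Equations (S2) and (S4) also give $x^\top\bar A\mathbf 1=R(x)$.

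The blocks are determined by the tree. Bernstein's inequality, a union bound over $4^k$ pairs of sign patterns, and convexity give whp
$$|x^\top(A'-\bar A)y|\le C\sqrt{Nk}$$
for all level-$k$ vectors, balanced or not.

By Lemma 2, $x^\top\Delta y=O(E_k)$. The tree edges contribute $\sum_v(x_v+x_{p(v)})=2\sum_vx_v+O(E_k)=O(E_k)$ to $d\cdot x$. Thus
$$d\cdot x=R(x).\tag{S6}$$
Since $\alpha=O(1/N)$, the term $\alpha(d\cdot x)(d\cdot y)$ is absorbed in the errors. Substituting Eq. (S5) proves Eq. (1). ∎

### D. Proof of Proposition 1(b)

We let vertices inherit the labels of one layer, and then round the result to blocks.

Let $j$ be the last layer before $h$ with $n_j\le k/\Lambda^3$, and let $i$ be the first layer with $n_i\ge k\Lambda^6$. For small $\delta_0$, Lemma 1 shows that both are large, that $j<i\le h$, and that $n_i/n_j\le C\Lambda^9$. Since layers before $h$ grow by a factor of at least $c_-$,
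$$\theta_-^{\,i-j}\ge(n_j/n_i)^{\gamma_-}\ge\Lambda^{-9/4}/C,\qquad \theta_-^{\,h-i}\ge(k/N)^{\gamma_-}.$$

Let $x^\circ_v$ be the label of the last vertex of $L_j$ at or before $v$ in preorder, or $+1$ if there is none. Below $L_j$, each vertex inherits $x^\circ$ from its parent, and $D_j(x^\circ)=1$. Hoeffding's inequality for this one function gives $D_{\ell+1}=\theta_\ell D_\ell+O(N^{-\kappa/3})$ for $j\le\ell<i$, whp at all levels. Hence
$$D_i(x^\circ)\ge\Lambda^{-9/4}/C.$$

Let $z$ be the indicator of the blocks on which $x^\circ$ is not constant. There are at most $n_j$ of them, so $\sum_vz_v\le2N/\Lambda^3$ and $a_h(z)\le C\Lambda^{-3}$. Because $c_-\theta_-^2>1$,
$$\sum_{\ell=i}^{h-1}\theta_-^{-(\ell+1-i)}e_\ell\le C\Lambda^{-5/2}.\tag{S7}$$

Apply Eq. (S3) to $z$. As $|D_i(z)|\le a_i(z)$, we get $\sum_{\ell=i}^{h}|D_\ell(z)|=O_\theta(a_i(z)+\Lambda^{-5/2})$. Since $\beta_\ell=o(1)$, it follows that
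$$a_h(z)\ge(1-o(1))a_i(z)-C\Lambda^{-5/2}.$$
Thus $a_i(z)\le C\Lambda^{-5/2}$.

The vector $x=(1-z)x^\circ$ has level $k$, and $D_i(x)\ge D_i(x^\circ)-a_i(z)$. For small $\delta_0$, Eqs. (S3) and (S7) give
$$D_h(x)\ge\theta_-^{\,h-i}\big(\Lambda^{-9/4}/C-C\Lambda^{-5/2}\big)\ge(k/N)^{\gamma_-}\Lambda^{-9/4}/C .$$

Subtract the mean block value from $x$ and divide by two. This halves $D_h$ and gives a balanced vector. By Eq. (S5), its inner product with $t$ is at least $N(k/N)^\gamma$ when $\delta_0$ is small. Balanced vectors are convex combinations of $k$-states, so the same bound holds for $M_k$. ∎

## III. Derivation of the undetectable region

We use a truncated second moment, as in [9,15], conditionally on the record. Assume $c\theta^4<1$, and fix $g>c$ with $g\theta^4<1$. Constants now depend on $c$, $\theta$, and $g$.

### A. Cutting the forest

Let $\chi(v)=\sup_{\ell\ge0}g^{-\ell}|{\rm Ball}(v,\ell)|$, with balls taken in $F$. For each fixed $p\ge1$ there is $C$ such that whp
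$$\sum_v\chi(v)^p\le CN.\tag{S8}$$

To see this, bound the left side by $\sum_\ell g^{-p\ell}\sum_v|{\rm Ball}(v,\ell)|^p$, with balls in the whole graph. Fix $g'\in(c,g)$. Given nearly equal group sizes, balls are dominated by those of a Poisson($g'$) branching process, whose normalized generation sizes are bounded in $L^p$. The $\ell$th term thus has mean at most $C(g'/g)^{p\ell}N$. For fixed $\ell$, this term divided by $N$ converges in probability to a constant, by local convergence. Markov's inequality controls the remaining terms.

Choose $\xi\in(1/2,1)$ with $g^\xi\theta^2<1$, and then $\eta>0$ with
$$q=\frac{1-\eta}{1-\xi+\eta}>2.$$
From now on, consider records that satisfy Eq. (S8) with $p=1+1/\eta$.

Root each tree of $F$. Let $\Pi$ be the matrix with $\Pi_{vu}=1$ if $u$ is the parent of $v$, and $0$ otherwise. Put $\Phi=(I-\theta\Pi)^{-1}$.

**Lemma 3.** *For every subforest of $F$ and every $y\ge1$, one can delete at most $CNy^{-q}$ edges so that $\|\Phi\|^2\le y$. The singular values of $\Phi$ for any subforest satisfy $\sigma_i(\Phi)^2\le C(N/i)^{1/q}$.*

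*Proof.* Let $r\ge1$. Delete the edges at all vertices with $\chi>r^\eta$. By Eq. (S8) there are at most $CN/r$ of them, and the remaining degrees are at most $gr^\eta$.

Next, repeatedly isolate a lowest vertex whose subtree has more than $r$ vertices. This happens at most $N/r$ times, costs at most $gNr^{\eta-1}$ edges, and leaves components of size at most $r$.

Now $\|\Pi^\ell\|^2$ is the largest number of descendants that a vertex has at distance $\ell$. Hence
$$\|\Pi^\ell\|^2\le\min(r^\eta g^\ell,r)\le r^{1-\xi+\eta}g^{\xi\ell}.$$
Summing $\Phi=\sum_\ell\theta^\ell\Pi^\ell$ gives $\|\Phi\|^2\le Cr^{1-\xi+\eta}$. Choose $r$ to make this equal to $y$, or delete all edges if $y\le C$.

Deleting $j$ edges changes $\Phi$ by a matrix of rank at most $j$, which gives the second assertion. ∎

Let $\nu(t)=2^{-N}\prod_{ij\in F}(1+\theta t_it_j)$. This is the law of a Markov chain indexed by the forest. A martingale bound for such chains, similar to the one below, appears in [16].

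**Lemma 4.** *Let $t,t'$ be independent with law $\nu$. If $\|K\|\le1$, $\operatorname{rank}K\le\rho N$, and $0<\lambda\le1/2$, then*
$$\log\mathbb E\,e^{\lambda t^\top Kt'}\le CN(\lambda^q+\lambda^2\rho^{1-2/q}),\qquad
\log\mathbb E\,e^{\lambda\|Kt\|^2/2}\le CN(\lambda^q+\rho).$$

*Proof.* Apply Lemma 3 with $y=1/(2\lambda)$. Each deleted factor of $\nu$ is at most $2$, so passing to the cut forest costs a factor $e^{CN\lambda^q}$.

On that forest, the coordinates of $(I-\theta\Pi)t$, read from the roots downward, are martingale differences with range $2$. Hoeffding's lemma gives
$$\mathbb E e^{x\cdot t}\le e^{\|\Phi^\top x\|^2/2}\quad\text{for all }x.$$

We may therefore replace $t$, and then $t'$, by Gaussian vectors of covariance $\Phi\Phi^\top$. The first expectation is then at most $\prod_i(1-\lambda^2\sigma_i^2)^{-1/2}$, where the $\sigma_i\le1/(2\lambda)$ are the singular values of $\Phi^\top K\Phi$. Horn's inequality for singular values of products gives
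$$\sum_i\sigma_i^2\le\sum_{i\le\rho N}\sigma_i(\Phi)^4\le CN\rho^{1-2/q}.$$

For the second expectation, write $e^{\lambda\|Kt\|^2/2}=\mathbb E_ze^{\sqrt\lambda\,z\cdot Kt}$ with $z$ standard Gaussian. The same replacement gives the bound $\det(I-\lambda K\Phi\Phi^\top K^\top)^{-1/2}\le2^{\rho N/2}$. ∎

Taking $K=I$ and $\lambda$ a small multiple of $x$ gives
$$\nu^{\otimes2}(t\cdot t'\ge xN)\le e^{-x^2N/C}\qquad(0<x\le1).\tag{S9}$$
There are also $x_0,\delta_0>0$ such that every $K$ with $\|K\|\le1$ and rank at most $2\delta_0N$ satisfies
$$\nu^{\otimes2}(|t^\top Kt'|\ge xN)\le2e^{-2cx^2N}\qquad(0<x\le x_0),\tag{S10}$$
$$\nu(\|Kt\|^2\ge x_0^2N/2)\le e^{-N/C}.\tag{S11}$$
For Eq. (S10), take $\lambda=4cx$ and use $q>2$ to choose $x_0$ and $\delta_0$ small. For Eq. (S11), take $\lambda$ small in terms of $x_0$ and decrease $\delta_0$. This is the $\delta_0$ of Theorem 2.

### B. Second moment of the edge counts

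Refine the partition into at most $2\delta_0N$ parts of size at most $r=\lceil1/\delta_0\rceil$. This only gives the estimator more information. A *cell* is the set of vertex pairs between two given parts, or within one part.

Let $H$ list the numbers of edges outside $F$ in the cells. Given $t$ and the record, they are independent Poisson variables with means $\frac cN\sum w_{ij}(1+\theta t_it_j)$, the sum being over the cell. Let $\mathcal L_t(H)$ be their likelihood ratio against $\theta=0$. We denote the latter model by $\mathbb P_0$. The Poisson formula gives
$$\mathbb E_0\,\mathcal L_t\mathcal L_{t'}=e^{c\theta^2Y(t,t')/N},\qquad
Y(t,t')=\sum_{\rm cells}\frac{(\sum w_{ij}t_it_j)(\sum w_{ij}t'_it'_j)}{\sum w_{ij}},$$
where cells of weight zero are omitted.

**Lemma 5.** *For each $\zeta>0$ and large $N$ there is a family $\mathcal K$ of matrices of norm at most one and rank at most $2\delta_0N$ such that, for all $t,t'\in\{\pm1\}^N$,*
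$$Y(t,t')\le\max_{K\in\mathcal K}(t^\top Kt')^2+\zeta N^2.$$
*The family is determined by the record, and its size is bounded in terms of $\zeta$ and $r$.*

*Proof.* Cells within parts contribute at most $rN$. Let $t_a\in\mathbb R^r$ list the labels of part $a$, padded with zeros. For $a\ne b$, let $W_{ab}$ be the $r\times r$ matrix of the weights $w_{ij}$ between the two parts, divided by the square root of their sum. Set $W_{ab}=0$ if $a=b$ or the sum is zero. Since $0\le w_{ij}\le1$, the Frobenius norm of $W_{ab}$ is at most one.

The remaining cells contribute
$$\frac12\sum_{a,b}(t_a^\top W_{ab}t_b)(t_a'^\top W_{ab}t'_b).$$
Expanding in coordinates gives $r^4$ bilinear forms, in the vectors $(t_{a,i}t'_{a,i'})_a$ and $(t_{b,j}t'_{b,j'})_b$. Their matrices have entries $W_{ab}(i,j)W_{ab}(i',j')\in[-1,1]$.

We use the weak regularity lemma [17] in the following form. Given finitely many $P\times P$ matrices with entries in $[-1,1]$, the indices can be divided into classes so that averaging the matrices over pairs of classes changes each bilinear form on $[-1,1]^P$ by at most $\zeta'P^2$. The number of classes is bounded in terms of $\zeta'$ and the number of matrices.

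Take $\zeta'=\zeta/r^4$. For each class $e$ put $\Gamma_e=\sum_{a\in e}t_at_a'^\top$. After averaging, the term of a pair of classes $e,f$ is an average of the quantities
$$\operatorname{Tr}(W_{ab}^\top\Gamma_eW_{ab}\Gamma_f^\top)\le\|\Gamma_e\|\,\|\Gamma_f\|.$$
Hence $Y\le\frac12(\sum_e\|\Gamma_e\|)^2+\frac12\zeta N^2+rN$.

Choose unit vectors with $\|\Gamma_e\|=x_e^\top\Gamma_ey_e$. Then $\sum_e\|\Gamma_e\|=t^\top Kt'$, where $K$ is block diagonal, with the block $x_ey_e^\top$ restricted to each part in class $e$. Taking $x_e,y_e$ from a sufficiently fine finite net of the unit sphere gives $\mathcal K$. ∎

Let $\Omega=\{t:Y(t,t)\le x_0^2N^2\}$. We have $(t^\top Kt)^2\le N\|Kt\|^2$. Lemma 5 with $\zeta=x_0^2/2$ and Eq. (S11) then show that $\nu(\Omega^c)$ is exponentially small.

On $\Omega\times\Omega$, the Cauchy–Schwarz inequality gives $Y\le x_0^2N^2$. Thus
$$Y\le\min(X,x_0N)^2+\zeta N^2,\qquad X=\max_{K\in\mathcal K}|t^\top Kt'|.$$
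Integrating the tail bound (S10) gives $\mathbb E\,e^{2c\min(X,x_0N)^2/N}=O(|\mathcal K|N)$. Since $\zeta$ is arbitrary,
$$\mathbb E_{\nu^{\otimes2}}\big[e^{2c\theta^2Y/N}\,\mathbf 1_{\Omega\times\Omega}\big]\le e^{o(N)},\tag{S12}$$
uniformly over the records considered.

### C. Proof of Theorem 2

Fix $x\in(0,1]$, a record, and an estimator $s(H)$. Let $\pi_H$ be the measure $\nu(t)\mathcal L_t(H)$ restricted to $\{t\in\Omega:s(H)\cdot t\ge xN\}$, and let $m_H$ be its mass. Since $\|s\|^2=N$,
$$\iint t\cdot t'\,d\pi_H\,d\pi_H=\Big\|\int t\,d\pi_H\Big\|^2\ge x^2Nm_H^2 .$$
As $t\cdot t'\le N$, the set $\{t\cdot t'\ge x^2N/2\}$ has $\pi_H^{\otimes2}$-mass at least $x^2m_H^2/2$. Therefore
$$(\mathbb E_0m_H)^2\le\frac2{x^2}\,\mathbb E_{\nu^{\otimes2}}\big[e^{c\theta^2Y/N}\,\mathbf 1_{\Omega\times\Omega}\,\mathbf 1\{t\cdot t'\ge x^2N/2\}\big].$$
The right side is exponentially small, by Cauchy–Schwarz and Eqs. (S9) and (S12). The same argument applies to $-s$.

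Define a law $\mathbb P_*$ by drawing the record from $\mathbb P_0$, then $t$ from $\nu$, and then $H$ from its Poisson law given $t$ and the record. We have shown that, under $\mathbb P_*$, the event that Eq. (S8) holds and $|s\cdot t|\ge xN$ has probability at most $e^{-N/C_x}$ for large $N$.

Given $t$, multiplying the likelihood ratios of the successive probes shows that the record has density $e^{-Z}\prod_{ij\in F}(1+\theta t_it_j)$ with respect to $\mathbb P_0$, where
$$Z=\frac{c\theta}N\sum_{i<j}(1-w_{ij})t_it_j .$$
The true joint law is thus $e^{-Z}\mathbb P_*$. For every $\zeta>0$,
$$\mathbb P(|s\cdot t|\ge xN)\le\mathbb P(\text{(S8) fails})+\mathbb P(Z<-\zeta N)+e^{\zeta N-N/C_x}.$$
Take $\zeta<1/C_x$. The first and third terms tend to zero, and so does the second, by neutrality. ∎

### D. Neutrality of the breadth-first tree

Starting from a uniform vertex, the tree is built by probing $\{v\}\times L_\ell$ for every unreached $v$, layer by layer. If the root lies outside $\mathcal C$, whp only $o(N^2)$ pairs are scanned.

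Otherwise the weights within $\mathcal C$ are those of Sec. II B. They equal $0$ between $\mathcal C$ and its complement, and $1$ within the complement. Up to $O(N)$, twice the sum in Eq. (3) is
$$\Big(\sum_vt_v\Big)^2-\Big(\sum_{v\notin\mathcal C}t_v\Big)^2-\sum_\ell\big[P_\ell(\mathbf 1)^2+2P_\ell(\mathbf 1)P'_{\ell+1}(\mathbf 1)\big].$$
This is $o(N^2)$ by Eq. (S2). Theorem 2 now applies to the blocks of the last level, with the complement of $\mathcal C$ as one more part. Together with Theorem 1, this proves the Corollary.

## IV. Further greedy updates

We prove Theorem 3, and may assume that $\eta$ is small. Write ${\rm vol}=\sum_id_i$. For the standard resolution,
$${\rm vol}-Q(s)=4\,{\rm cut}(s)+(d\cdot s)^2/{\rm vol}.\tag{S13}$$
We first show that a small value of Eq. (S13) forces agreement with $\pm t$, and then that the algorithm attains such a value.

Each group induces an Erdős–Rényi graph of mean degree $c/(1+\epsilon)+o(1)$. Fix $c'\in(1,c)$ close to $c$. For small $\epsilon$, thin both graphs to mean degree $c'$. Whp their giant components $\mathcal C^\pm$ lie in $\mathcal C$ and together miss at most $\eta N/3$ of its vertices.

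By [18], there is $\zeta=\zeta(c',\eta)>0$ such that whp neither of these components can be split into two sets of at least $\eta N/3$ vertices by cutting at most $\zeta N$ edges. Decrease $\zeta$ so that $\zeta N<{\rm vol}/4$ whp.

Suppose that Eq. (S13) is at most $\zeta N$. Then $s$ is constant on each of $\mathcal C^\pm$, apart from $\eta N/3$ vertices. If the two constants were equal, Eq. (S1) would give $|d\cdot s|\ge{\rm vol}/2$, a contradiction. Hence $s$ agrees with $t$ or $-t$ on all but $\eta N$ vertices of $\mathcal C$.

Now fix $c_-$, $\theta_-$, and $\gamma$ as in Sec. II. The constants there are then the same for all $\theta\in(\theta_-,1)$. Whp at most $c\epsilon N$ edges join different groups. A tour around the tree crosses each edge twice, so the label changes at most $2c\epsilon N$ times in preorder.

At the last level, blocks containing both labels therefore cover at most $C\epsilon N/\delta$ vertices. Give every other block its own label, and give the mixed blocks arbitrary signs. Since $\sum_{v\in\mathcal C}t_v=o(N)$, changing a further $C(\epsilon/\delta+\delta)N$ vertices produces a $k$-state. Thus
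$$M_k\ge n-C(\epsilon/\delta+\delta)N.$$

By Eq. (2), the output differs from $t$ or $-t$ on at most
$$C\big(\epsilon/\delta+\sqrt{\delta\log(e/\delta)}\big)N$$
vertices of $\mathcal C$. Its cut is at most $c\epsilon N$ plus the total degree of these vertices, which Eq. (S1) bounds. Equation (S6) gives $|d\cdot s|\le C\sqrt{\delta\log(e/\delta)}\,N$.

Choosing first $\delta$ and then $\epsilon_0$ small makes Eq. (S13) at most $\zeta N$ for the output, and hence for every state of at least its modularity. ∎
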